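# A SHORT PROOF OF POLYNOMIAL CONVERGENCE FOR LONG-STEP METHODS IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Burer and Monteiro bounded the iteration-complexity of a feasible long-step method for semidefinite programming in terms of the second derivative of the map Φ that defines the central path. They then applied the bound to four maps. This paper gives short, self-contained proofs of both parts. The general bound, with its original hypotheses and constants, follows from the convexity of one cone. The four applications follow from completing one square, with no second derivatives. For fixed neighborhood and centering parameters, this argument gives $\mathcal O(nL)$ iterations for each map, in place of $\mathcal O(n\sqrt\kappa L)$, $\mathcal O(n^2L)$, $\mathcal O(n^2L)$ and $\mathcal O(n^3L)$. As in the original, the scaled iterates must commute or, for the Cholesky map, have a lower triangular product.

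KEY WORDS: semidefinite programming, interior-point methods, long-step methods, wide neighborhood, Newton directions, iteration-complexity

## 1 Introduction

Primal-dual path-following methods for semidefinite programming (SDP) track the solutions of $XS=\nu I$ as $\nu$ decreases to zero. Since $XS$ need not be symmetric, Newton's method is applied to an equivalent equation

$$\Phi(PXP^T,\;P^{-T}SP^{-1})=\nu I,$$

where Φ takes symmetric values and $P$ is a nonsingular scaling matrix. A long-step method moves along the Newton direction as far as a wide neighborhood of the central path permits.

The main theorem of Burer and Monteiro [1, Theorem 3.3] bounds the number of iterations that such a method needs to reduce the duality gap by the factor $2^{-L}$. The bound involves a scaled norm of $\Phi''$. Most of [1] is devoted to estimating this norm, and checking the other hypotheses, for the maps

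$$\Phi(X,S)=(XS+SX)/2,\tag{1}$$
$$\Phi(X,S)=L_x^TSL_x,\tag{2}$$
$$\Phi(X,S)=X^{1/2}SX^{1/2},\tag{3}$$
$$\Phi(X,S)=W^{1/2}XSW^{-1/2}.\tag{4}$$

Here $L_x$ is the lower Cholesky factor of $X$, and $W=X^{-1/2}(X^{1/2}SX^{1/2})^{1/2}X^{-1/2}$ is the positive definite solution of $WXW=S$. The resulting bounds are $\mathcal O(n\sqrt\kappa L)$, $\mathcal O(n^2L)$, $\mathcal O(n^2L)$ and $\mathcal O(n^3L)$, where κ bounds the condition number of $X^{-1}S$ at the scaled iterates.

The bound for (1) goes back to Monteiro and Zhang [9]. For the Nesterov–Todd scaling it is $\mathcal O(nL)$; see also Sturm and Zhang [10]. For the HRVW/KSH/M direction, which corresponds to $P=S^{1/2}$, Monteiro [5] obtained $\mathcal O(n^{3/2}L)$. Monteiro and Tsuchiya [6] proved $\mathcal O(n^{3/2}L)$ for (3). The maps (2) and (4) come from [7, 8, 11]. Chua [2] later used Cholesky directions in a different class of algorithms, the target-following methods, and obtained bounds parallel to those of linear programming.

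This paper reproves the general theorem (Theorem 3.2) and its four applications (Theorem 4.4). For the general theorem, we observe that the value of Φ after a step is a convex combination of two matrices in one convex cone. The larger saving is in the applications. The four Newton equations can all be put in the form

$$\Delta X=U+U^T,\qquad \Delta S+\Lambda U+U^T\Lambda=H,\qquad \operatorname{Tr}(\Lambda U^2)\ge0,$$

in coordinates where $X=I$ and $S=\Lambda$. A single lemma shows that every such direction admits a step of order $1/n$. This replaces the map-by-map operator estimates of [1, Section 4] and the whole appendix of [1]. It gives $\mathcal O(nL)$ for all four maps under the scalings allowed in [1], with no dependence on κ. We are not aware of an earlier proof of this bound for these classes of scalings.

Several ingredients are borrowed. Lemma 3.1 and the use of Taylor's formula in Section 3 are from [1], and Lemma 4.1 is standard (see [1, 9]). Bounding a direction through $\Delta X\bullet\Delta S=0$ is classical in linear programming [3]. The derivative of a factor of $X$ serves as an auxiliary unknown in [6, 7], and nonsymmetric auxiliary unknowns appear in [4]. The nonnegativity of $\operatorname{Tr}(M^2)$ for triangular $M$ is exploited in [8] and [1]. What we add is the cone formulation, the common form for the four maps, and the completed square (15). The proofs use only linear algebra and calculus.

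Section 2 describes the algorithm. Section 3 proves the general theorem. Section 4, which does not depend on Section 3, treats the four maps.

### 1.1 Notation and Terminology

We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, $\mathcal S^n_{++}$ for the positive definite ones, and $\succeq$ for the semidefinite order. The inner product is $A\bullet B=\operatorname{Tr}(A^TB)$, with norm $\|\cdot\|_F$, and $\|\cdot\|$ is the operator norm. A star denotes the adjoint of an operator on $\mathcal S^n$. We set $\mathcal Z=\mathcal S^n_{++}\times\mathcal S^n_{++}$ and often write $z=(X,S)$.

## 2 The Long-Step Algorithm

This section recalls the setting of [1].

### 2.1 The SDP problem and its scalings

Consider the dual pair

$$\min\{C\bullet X: A_i\bullet X=b_i\ (i=1,\dots,m),\ X\succeq0\},\qquad \max\Big\{b^Ty:\sum_i y_iA_i+S=C,\ S\succeq0\Big\},$$

where $C,A_1,\dots,A_m\in\mathcal S^n$ and the $A_i$ are linearly independent. *Scaling* by a nonsingular $P$ replaces $X$ by $PXP^T$, and replaces each $M\in\{S,C,A_1,\dots,A_m\}$ by $P^{-T}MP^{-1}$. It preserves feasibility and changes $XS$ by a similarity.

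Let $\Phi:\mathcal Z\to\mathcal S^n$ be given. Its duality gap is $\mu(z)=\operatorname{Tr}\Phi(z)/n$.

**Assumption 1.** *The map Φ is twice continuously differentiable and nowhere zero on $\mathcal Z$, and μ is invariant under scaling.*

### 2.2 The neighborhood

Fix $\gamma\in(0,1)$ and define

$$d(z)=\inf\{\mu(z')-\lambda_{\min}[\Phi(z')] : z'\text{ is a scaling of }z\},\qquad \mathcal N=\{z\in\mathcal Z: d(z)\le\gamma\mu(z)\}.$$

The set $\mathcal N$ is the neighborhood $\mathcal N_{-\infty}(\gamma)$ of [1]. It is invariant under scaling. Directions are computed at points of a prescribed set $\mathcal C_0\subseteq\mathcal Z$.

**Assumption 2.** *Every point of $\mathcal Z$ has a scaling in $\mathcal C_0$, and $d(z)=\mu(z)-\lambda_{\min}[\Phi(z)]$ for all $z\in\mathcal C_0$.*

Consider the convex cone

$$\mathcal K=\{M\in\mathcal S^n: M\succeq(1-\gamma)(\operatorname{Tr}M/n)\,I\}.$$

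The definition of $d$ and Assumption 2 give

$$\Phi(z)\in\mathcal K\ \Longrightarrow\ z\in\mathcal N,\qquad\text{and conversely when } z\in\mathcal C_0.\tag{5}$$

Moreover $\mu>0$ on $\mathcal C_0\cap\mathcal N$. Indeed, $\gamma\mu\ge d\ge0$ there, so Φ is positive semidefinite by (5), and it is nonzero.

### 2.3 The Newton direction and the algorithm

The Newton system at a feasible point, with right-hand side $H\in\mathcal S^n$, is

$$\Phi'(X,S)[\Delta X,\Delta S]=H,\qquad A_i\bullet\Delta X=0\ \ (i=1,\dots,m),\qquad \sum_i\Delta y_iA_i+\Delta S=0.\tag{6}$$

Its solutions preserve the linear constraints and satisfy

$$\Delta X\bullet\Delta S=0.\tag{7}$$

The system is square and the $A_i$ are independent. It is therefore uniquely solvable whenever $H=0$ forces $\Delta X=\Delta S=0$.

Write $z_\alpha=(X_\alpha,S_\alpha)=(X+\alpha\Delta X,\,S+\alpha\Delta S)$. Call $\alpha\ge0$ *admissible* if $z_\beta\in\mathcal N$ for all $\beta\in[0,\alpha]$.

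**Long-Step Algorithm.** Take $\sigma\in(0,1)$, $L>1$, and a feasible point with $(X,S)\in\mathcal N$. Let $\mu_k$ denote the gap after $k$ iterations. While $\mu_k>2^{-L}\mu_0$:

1. Choose a scaling that puts $z=(X,S)$ in $\mathcal C_0$.
2. Solve (6) with $H=\sigma\mu(z)I-\Phi(z)$.
3. Choose $\alpha_k>0$ such that $z_{\alpha_k}\in\mathcal N$ and $\mu(z_{\alpha_k})\le\mu(z_\alpha)$ for every admissible α.
4. Take the step $\alpha_k$ and undo the scaling.

Each proof below compares $\alpha_k$ with one explicit admissible step. The bounds therefore hold for any step that stays in $\mathcal N$ and reduces the gap at least as much as that one. Such a step can also be used if the minimum in step 3 is not attained.

## 3 Analysis for a General Map

We first define the quantities in the general bound. Let $\Phi_x$ and $\Phi_s$ be the partial derivatives of Φ at $z$, viewed as operators on $\mathcal S^n$.

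**Assumption 3.** *At each $z\in\mathcal C_0$, the operator $\Phi_x\Phi_s^*$ is self-adjoint and positive definite.*

Then $\Phi_x$ and $\Phi_s$ are invertible, and $\mathcal Q=\Phi_s^{-1}\Phi_x=\Phi_s^{-1}(\Phi_x\Phi_s^*)(\Phi_s^{-1})^*$ is also self-adjoint and positive definite. Each $z\in\mathcal C_0$ thus carries two norms,

$$|H|_{\mathcal R}^2=\Phi_x^{-1}(H)\bullet\Phi_s^{-1}(H),\qquad |(A,B)|_{\mathcal G}^2=A\bullet\mathcal Q(A)+B\bullet\mathcal Q^{-1}(B).$$

Put $r(z)=|\Phi(z)|_{\mathcal R}$ and $\mathcal E_\theta(z)=\{\hat z\in\mathcal S^n\times\mathcal S^n:|\hat z-z|_{\mathcal G}<\theta r(z)\}$. With $z$ ranging over $\mathcal C_0\cap\mathcal N$ and both norms taken at $z$, define

$$\Pi=\sup_z\frac{\mu(z)|I|_{\mathcal R}}{r(z)},\qquad \Theta=\inf_z\ \sup\{\theta:\mathcal E_\theta(z)\subseteq\mathcal Z\},$$

$$\Omega_\theta=\sup_z\ \sup_{\hat z\in\mathcal E_\theta(z),\ |w|_{\mathcal G}\le1}\frac{r(z)^2}{\mu(z)}\,\|\Phi''(\hat z)[w,w]\|,\qquad \Omega=\inf_{0<\theta\le\Theta}\max\{\Omega_\theta,\,4/\theta\}.$$

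**Assumption 4.** *$\Pi<\infty$, $\Theta>0$ and $\Omega<\infty$.*

Since $\mathcal Z$ is not the whole space, Θ is finite, and so $\Omega>0$.

Our Assumption 1 follows from Assumptions 1–3 of [1]. Our Assumptions 2 and 3 together are its Assumptions 5 and 6, and our Assumption 4 is its Assumptions 7–9 for the given γ. In [1], $\Omega_\theta$ is defined with the Frobenius norm. That choice can only increase Ω, so Theorem 3.2 implies the estimate stated there.

**Lemma 3.1.** *Let $z\in\mathcal C_0$. If $\Phi_x(A)+\Phi_s(B)=H$ and $A\bullet B=0$, then $|(A,B)|_{\mathcal G}=|H|_{\mathcal R}$. In particular, (6) is uniquely solvable.*

*Proof.* We have $|H|_{\mathcal R}^2=(A+\mathcal Q^{-1}(B))\bullet(\mathcal Q(A)+B)=|(A,B)|_{\mathcal G}^2+2A\bullet B$. For the last claim, take $H=0$ and use (7). ∎

**Theorem 3.2** (Burer and Monteiro). *Under Assumptions 1–4, the algorithm satisfies $\mu_k\le[1-\eta(1-\sigma)]^k\mu_0$, where*

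$$\eta=\frac12\min\left\{1,\frac{\gamma\sigma q}{(1+\gamma)\,\Omega\,(1+\sigma\Pi)^2}\right\},\qquad q=\min\left\{1,\frac{(1-\sigma)(1+\gamma)}{2\gamma\sigma}\right\}.$$

*If $\gamma^{-1}$, $\sigma^{-1}$, $(1-\sigma)^{-1}$ and Π are bounded independently of $n$, it stops within $\mathcal O((1+\Omega)L)$ iterations.*

*Proof.* Choose $\theta\in(0,\Theta]$ with $\max\{\Omega_\theta,4/\theta\}\le(1+\gamma)\Omega$, and put $c=1+\sigma\Pi$. Let $z\in\mathcal C_0\cap\mathcal N$ be a scaled iterate, with gap μ. By Lemma 3.1,

$$|(\Delta X,\Delta S)|_{\mathcal G}=|\sigma\mu I-\Phi(z)|_{\mathcal R}\le c\,r(z).$$

Let $0<\alpha\le2\eta$. Then $\alpha\le1$ and $\alpha c^2\max\{\Omega_\theta,4/\theta\}\le\gamma\sigma q$. In particular $\alpha c<\theta$, so the segment from $z$ to $z_\alpha$ lies in $\mathcal E_\theta(z)\subseteq\mathcal Z$. Taylor's formula gives

$$\Phi(z_\alpha)=(1-\alpha)\Phi(z)+\alpha M,\qquad \|M-\sigma\mu I\|\le\tfrac12\alpha c^2\Omega_\theta\,\mu\le\tfrac12\gamma\sigma q\mu.\tag{8}$$

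The eigenvalues of $M$ lie between $(1-\gamma/2)\sigma\mu$ and $(1+\gamma/2)\sigma\mu$. Since $1-\gamma/2\ge(1-\gamma)(1+\gamma/2)$, we have $M\in\mathcal K$. Also $\Phi(z)\in\mathcal K$ by (5). By convexity $\Phi(z_\alpha)\in\mathcal K$, so $z_\alpha\in\mathcal N$. Hence $2\eta$ is admissible.

Taking traces in (8) and using $\gamma\sigma q\le1-\sigma$ gives $\mu(z_\alpha)\le[1-\alpha(1-\sigma)/2]\mu$. The choice $\alpha=2\eta$ yields the stated rate, so $\lceil L/(\eta(1-\sigma))\rceil$ iterations suffice. ∎

**Remark.** In [1] the count is written $\mathcal O(\Omega L)$. The two forms agree because the assumptions there force $\Omega\ge1/2$. Indeed, by Assumptions 2 and 4 of [1], μ has no zero on the connected set $\mathcal Z$, so it is positive throughout. If $\theta\le2$, then $4/\theta\ge2$. If $2<\theta\le\Theta$, take $z\in\mathcal C_0\cap\mathcal N$ and $w=(-\Phi_x^{-1}(\Phi(z)),0)$. Then $|w|_{\mathcal G}=r(z)$, and Taylor's formula gives $0<\mu(z+2w)\le(2\Omega_\theta-1)\mu(z)$.

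## 4 Examples

In this section Φ is one of the maps (1)–(4), and

$$\mathcal C_0=\begin{cases}\{(X,S)\in\mathcal Z: XS=SX\}&\text{for (1), (3) and (4)},\\ \{(X,S)\in\mathcal Z: XS\text{ is lower triangular}\}&\text{for (2)}.\end{cases}\tag{9}$$

For (1), the set used in [1] is the part of $\mathcal C_0$ where $\operatorname{cond}[X^{-1}S]\le\kappa$, so it is covered as well. We do not use Assumptions 3 and 4, and we do not estimate Ω. The starting point is that the four maps define the same neighborhood.

**Lemma 4.1.** *For each of the four maps, Assumptions 1 and 2 hold, $\mu(X,S)=X\bullet S/n$, and*

$$\mathcal N=\{(X,S)\in\mathcal Z:\lambda_{\min}[XS]\ge(1-\gamma)\mu(X,S)\}.$$

*Proof.* Each map is smooth and has trace $X\bullet S>0$, which gives Assumption 1. Let $Q$ be orthogonal with $Q^TX^{1/2}SX^{1/2}Q$ diagonal. Scaling by $Q^TX^{-1/2}$ makes $X=I$ and $S$ diagonal, and so produces a point of $\mathcal C_0$.

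The matrices (2)–(4) are similar to $XS$. For (1), let $u$ be a real unit eigenvector of $XS$ for its least eigenvalue. Then $\lambda_{\min}[\Phi]\le u^T\Phi u=\lambda_{\min}[XS]$, with equality on $\mathcal C_0$. Scaling preserves the spectrum of $XS$. In all four cases, therefore, $d=\mu-\lambda_{\min}[XS]$, and the infimum defining $d$ is attained at every scaling in $\mathcal C_0$. ∎

### 4.1 A Step-Size Estimate

Let $(X,S)\in\mathcal Z$ and $\Lambda,H\in\mathcal S^n$. We say that $(\Delta X,\Delta S)$ has a *factored form* for $(\Lambda,H)$ if there are $n\times n$ matrices $F$ and $U$ such that

$$X=FF^T,\qquad F^TSF=\Lambda,\tag{10}$$
$$F^{-1}\Delta XF^{-T}=U+U^T,\qquad F^T\Delta SF=H-\Lambda U-U^T\Lambda,\tag{11}$$
$$\operatorname{Tr}(\Lambda U^2)\ge0.\tag{12}$$

By (10), Λ is positive definite and similar to $XS$.

**Lemma 4.2.** *Suppose that $(\Delta X,\Delta S)$ has a factored form for $(\Lambda,H)$ and that $\Delta X\bullet\Delta S=0$. Let $\mu=X\bullet S/n$.*

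*(a) If $H=0$, then $\Delta X=\Delta S=0$.*

*(b) If $(X,S)\in\mathcal N$ and $H=\sigma\mu I-\Lambda$, then $z_\alpha\in\mathcal N$ and $\mu(z_\alpha)=(1-\alpha+\alpha\sigma)\mu$ whenever*

$$0\le\alpha\le\bar\alpha:=\frac{\sigma\gamma(1-\gamma)}{12n}.$$

*Proof.* By (11),

$$0=\tfrac12\Delta X\bullet\Delta S=U\bullet H-\|\Lambda^{1/2}U\|_F^2-\operatorname{Tr}(\Lambda U^2).$$

Since $U\bullet H=(\Lambda^{1/2}U)\bullet(\Lambda^{-1/2}H)$, condition (12) and the Cauchy–Schwarz inequality give

$$\|\Lambda^{1/2}U\|_F\le\|\Lambda^{-1/2}H\|_F.\tag{13}$$

If $H=0$, then $U=0$, which proves (a).

For (b), put

$$\tau=(1-\gamma)\mu,\qquad \rho=\frac{n}{(1-\gamma)^2},\qquad D=U+U^T,\qquad B=\Lambda-\tau I.$$

Lemma 4.1 gives $B\succeq0$. Hence

$$\|\Lambda^{-1/2}H\|_F^2=\sigma^2\mu^2\operatorname{Tr}\Lambda^{-1}+(1-2\sigma)n\mu\le n\mu\Big(\frac{\sigma^2}{1-\gamma}+1-\sigma^2\Big)\le\frac{n\mu}{1-\gamma}=\tau\rho.$$

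By (13), $U^TBU+\tau U^TU=U^T\Lambda U\preceq\tau\rho I$, and therefore

$$U^TBU\preceq\tau\rho I,\qquad \|D\|\le2\sqrt\rho.\tag{14}$$

Scaling $z_\alpha$ by $F^{-1}$ gives

$$\hat X=I+\alpha D,\qquad \hat S=\Lambda+\alpha(H-\Lambda U-U^T\Lambda).$$

Since $\Delta X\bullet\Delta S=0$ and $D\bullet\Lambda=\operatorname{Tr}(\Lambda U+U^T\Lambda)$, we have

$$\hat X\bullet\hat S=n\mu+\alpha\operatorname{Tr}H=n(1-\alpha+\alpha\sigma)\mu.$$

Put $\tau_+=(1-\alpha+\alpha\sigma)\tau$. By Lemma 4.1, it remains to show that $\hat X\succ0$ and $\hat S\succeq\tau_+\hat X^{-1}$.

By (14), $\|\alpha D\|\le2\bar\alpha\sqrt\rho\le1/2$, so $\hat X\succ0$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$,

$$\hat X^{-1}\preceq I-\alpha D+2\alpha^2D^2.$$

In $\hat S$, substitute $\Lambda=B+\tau I$ and complete the square:

$$\begin{aligned}\hat S&=(\tau_++\alpha\sigma\gamma\mu)I-\alpha\tau D+(1-\alpha)B-\alpha(BU+U^TB)\\ &=(\tau_++\alpha\sigma\gamma\mu)I-\alpha\tau D-2\alpha^2U^TBU+\big(\tfrac12-\alpha\big)B+\tfrac12(I-2\alpha U)^TB(I-2\alpha U).\end{aligned}\tag{15}$$

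The last two terms are positive semidefinite. We drop them and use (14), $0\le\tau-\tau_+\le\alpha\tau$ and $\rho\ge1$ to obtain

$$\begin{aligned}\hat S-\tau_+\hat X^{-1}&\succeq\alpha\sigma\gamma\mu I-\alpha(\tau-\tau_+)D-2\alpha^2U^TBU-2\alpha^2\tau_+D^2\\ &\succeq\alpha\big[\sigma\gamma\mu-\alpha\tau(2\sqrt\rho+2\rho+8\rho)\big]I\\ &\succeq\alpha\,[\sigma\gamma\mu-12\alpha\tau\rho]\,I.\end{aligned}$$

This is positive semidefinite because $12\bar\alpha\tau\rho=\sigma\gamma\mu$. ∎

The square in (15) absorbs the large eigenvalues of Λ, which is why no condition number enters the estimate. It remains to put the four Newton equations in factored form.

**Proposition 4.3.** *Let Φ be one of (1)–(4), let $(X,S)\in\mathcal C_0$, and let $\Lambda=\Phi(X,S)$. Suppose that $H=\Phi'(X,S)[\Delta X,\Delta S]$ is a linear combination of $I$ and Λ. Then $(\Delta X,\Delta S)$ has a factored form for $(\Lambda,H)$.*

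The next four subsections prove this, using two observations.

*Factors.* Suppose that, for α near $0$, we have $X_\alpha=F_\alpha F_\alpha^T$ and $\Phi(z_\alpha)=F_\alpha^TS_\alpha F_\alpha$ with $F_\alpha$ differentiable. Let a dot denote the derivative at $\alpha=0$. Then (10) holds with $F=F_0$, and differentiating the two identities gives (11) with $U=F^{-1}\dot F$. Only (12) then needs checking.

*Diagonal coordinates.* The maps (1), (3) and (4) commute with orthogonal conjugation, which also preserves (10)–(12). For these maps we may thus take the commuting matrices $X$ and $S$ to be diagonal, with entries $x_i$ and $s_i$. Then Λ and $H$ are diagonal, and $\operatorname{Tr}(\Lambda U^2)=\sum_{i,j}\Lambda_{ii}U_{ij}U_{ji}$. Every term is nonnegative, so that (12) holds, if

$$U=D_1RD_2+D_3\quad\text{with $R$ symmetric, $D_1,D_2,D_3$ diagonal, and } D_1,D_2\succ0.\tag{16}$$

### 4.2 The $XS+SX$ Map

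Let $R_{ij}=\Delta X_{ij}/(x_i+x_j)$, so that $\Delta X=XR+RX$. Take $F=X^{1/2}$ and $U=X^{-1/2}RX^{1/2}$. Then (10), (16) and the first equation of (11) hold. The Newton equation reads

$$(s_i+s_j)\Delta X_{ij}+(x_i+x_j)\Delta S_{ij}=2H_{ij}.$$

As $H$ is diagonal, dividing by $x_i+x_j$ gives $SR+RS+\Delta S=X^{-1}H$. Multiplying on both sides by $X^{1/2}$ gives the second equation of (11).

### 4.3 The $L_x^TSL_x$ Map

Let $F_\alpha$ be the Cholesky factor of $X_\alpha$. Both $U=F^{-1}\dot F$ and $\Lambda=F^{-1}(XS)F$ are lower triangular. Hence $\operatorname{Tr}(\Lambda U^2)=\sum_i\Lambda_{ii}U_{ii}^2\ge0$.

### 4.4 The $X^{1/2}SX^{1/2}$ Map

Let $F_\alpha=X_\alpha^{1/2}$. Then $\dot F$ is symmetric, so $U=X^{-1/2}\dot F$ has the form (16).

### 4.5 The $W^{1/2}XSW^{-1/2}$ Map

At each point $z_\alpha$, omitting the subscript, let $T$ be the positive definite square root of

$$W^{1/2}XW^{1/2}=W^{-1/2}SW^{-1/2},$$

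and let $F=W^{-1/2}T$. Then $FF^T=X$ and $F^TSF=T^4=\Phi$.

At $\alpha=0$, the matrices $W$ and $T=\operatorname{diag}(t_i)$ are diagonal. Differentiating $T^4=\Phi$ gives

$$(t_i^3+t_i^2t_j+t_it_j^2+t_j^3)\,\dot T_{ij}=H_{ij}.$$

Since $H$ is diagonal, so is $\dot T$. Let $R$ be the derivative of $W^{-1/2}$ at $\alpha=0$, which is symmetric. Then

$$U=F^{-1}\dot F=(T^{-1}W^{1/2})\,R\,T+T^{-1}\dot T$$

has the form (16). This completes the proof of Proposition 4.3. ∎

### 4.6 The Iteration-Complexity Bound

**Theorem 4.4.** *Let Φ be one of the maps (1)–(4), let $\mathcal C_0$ be given by (9), and let $\gamma,\sigma\in(0,1)$. For every feasible starting point in $\mathcal N$ and every choice of scalings into $\mathcal C_0$, the Newton directions of the Long-Step Algorithm exist and are unique, and*

$$\mu_k\le\left(1-\frac{\sigma(1-\sigma)\gamma(1-\gamma)}{12n}\right)^k\mu_0.$$

*In particular, for fixed γ and σ the algorithm stops within $\mathcal O(nL)$ iterations.*

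*Proof.* Consider a scaled iterate in $\mathcal C_0\cap\mathcal N$. Proposition 4.3 with $H=0$, together with (7) and Lemma 4.2(a), shows that (6) is uniquely solvable. Proposition 4.3 with $H=\sigma\mu_kI-\Lambda$, together with (7) and Lemma 4.2(b), shows that $\bar\alpha$ is admissible and that $\mu(z_{\bar\alpha})=[1-\bar\alpha(1-\sigma)]\mu_k$. By step 3 of the algorithm, $\mu_{k+1}\le\mu(z_{\bar\alpha})$. ∎

Theorem 4.4 implies Theorems 4.11, 4.22 and 4.33 of [1] and the bound of its Section 4.3. Taking the map (1) with $P=S^{1/2}$, for which the scaled dual matrix is $I$, it also gives $\mathcal O(nL)$ iterations for the HRVW/KSH/M direction.
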